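# CONTINUOUS APPROXIMATION FOR FULL-BATCH ADAM ALONG MINIMIZERS: LONG-TIME DISCRETIZATION ERROR AND THE SIGN OF THE IMPLICIT BIAS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Backward error analysis suggests that full-batch Adam, with its usual hyperparameters and a small stability constant, seeks sharp regions. A recent third-order expansion identifies $R_a=-\operatorname{sgn}(\mathbf g)^\top\nabla^2L\,\operatorname{sgn}(\mathbf g)$ as a quantity that Adam minimizes. Such expansions cover $O(1/\eta)$ steps and end when the gradient changes sign. We construct a continuous approximation for the following $\eta^{-2}$ steps, in which Adam oscillates across a manifold of minimizers. We prove that Adam then follows, within $O(\eta)$, a Riemannian gradient flow that *increases* $R_a$, and so reduces $\ell_\infty$ sharpness. No noise is added, and the decay rates stay fixed as $\eta\to0$. In codimension one the result holds for every trajectory, in an explicit range of decay rates that contains the default ones. Progress along the flow is comparable to the area under the training-loss curve. In arbitrary codimension the result holds on an open set of initial states, under an explicit spectral gap condition.

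## 1 INTRODUCTION

Continuous approximations of an optimizer are used mainly to predict which minimizer it selects. We study this question for full-batch Adam (Kingma & Ba, 2015), in the form analyzed by Anonymous (2027):

$$\mathbf m_{k+1}=\beta\mathbf m_k+(1-\beta)\mathbf g_k,\qquad \mathbf v_{k+1}=\alpha\mathbf v_k+(1-\alpha)\mathbf g_k^2,\qquad \theta_{k+1}=\theta_k-\eta\frac{\mathbf m_{k+1}}{\sqrt{\mathbf v_{k+1}+\varepsilon}},\tag{1}$$

where $\mathbf g_k=\nabla L(\theta_k)$.

The existing answers for small $\varepsilon$ conflict. For $\alpha>\beta$, the second-order modified equation rewards a large $\|\mathbf g\|_1$ (Cattaneo et al., 2024). The third-order one has been read as minimizing $R_a$, which again favors sharpness (Anonymous, 2027). Time-averaged models of the edge of stability predict that oscillations reduce sharpness, but they are derived heuristically (Cohen et al., 2025; Regis & Chewi, 2026a;b).

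The obstacle to a proof is the oscillation itself. For fixed $\alpha$ and $\beta$ it does not simplify as $\eta\to0$, and it can contain irregular spikes. No known invariant measure is available to average against. We avoid averaging by showing that the oscillation affects the slow motion through one scalar clock. We then prove that this clock advances along every trajectory.

**Contributions.**

- We give a continuous approximation of deterministic Adam with error $O(\eta)$ on the time scale $\eta^{-2}$. In codimension one it holds for all $\beta>13/16$ and $\alpha>\beta^2$ (Theorem 1).
- We determine the selected minimizer for scalar networks of any depth, including the test problem of Anonymous (2027). It is the *maximizer* of $R_a$ among minimizers (Corollary 1.1).
- We obtain the same flow in any codimension, with an explicit speed and stability threshold (Theorem 2).

**Organization.** Section 2 constructs the approximation and states the main theorem. Section 3 treats the selected minimizer and higher codimension. Section 4 discusses limitations. All proofs are in Appendix A.

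### 1.1 Related Works

**Continuous Approximations of Adam.** Ma et al. (2022) derive sign gradient flow and document the oscillations and spikes that follow it. Higher-order corrections are given by Cattaneo et al. (2024), Cattaneo & Shigida (2026) and Anonymous (2027), all on $O(1/\eta)$ steps. Central flows and rod flows model the oscillating phase (Cohen et al., 2025; Regis & Chewi, 2026a;b). The prediction that this phase reduces curvature belongs to that line of work.

Fong & Yang (2026) reduce Adam on rank-one quadratics to a scalar recursion. Using an adaptive Lyapunov function, they show that it is driven toward the edge of stability. The same recursion is our fast system, and Lemma 3 is in the same spirit. On a quadratic, however, all minimizers are equally sharp.

**Implicit Bias near Minimizers.** Arora et al. (2022) obtain a sharpness-reducing flow along minimizers for normalized gradient descent with small injected noise. We borrow the viewpoint of projecting onto the manifold from this literature. For Adam, Li et al. (2025) assume gradient noise and $1-\alpha=\Theta(\eta^2)$, and Zhang et al. (2026) refine this stochastic analysis. Under label noise, Li et al. find the regularizer $\operatorname{tr}(\operatorname{Diag}(H)^{1/2})$. In codimension one it is the square root of ours, although here there is no noise to produce it.

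**Notations and Conventions.** The loss is smooth and $H=\nabla^2L$. Superscripts denote components, vector operations are element-wise, and $\partial_s=s\cdot\nabla$. Positive constants $c,C$ may change from line to line and never depend on $\eta$ or $k$. Throughout, $\eta$ is sufficiently small.

## 2 A FRAMEWORK FOR CONTINUOUS APPROXIMATION ALONG MINIMIZERS

Let $\Gamma$ be a manifold of minimizers on which $L=0$ and $\ker H=T\Gamma$. Let $s\in\{\pm1\}^d$ be such that $p=s\odot Hs$ is positive on $\Gamma$. Put $P=\operatorname{diag}(p)$, and let $\Pi$ be the $P$-orthogonal projection onto $T\Gamma$. Our continuous approximation is

$$\frac{d\zeta}{d\tau}=F(\zeta):=-\tfrac12\,\Pi P^{-1}\nabla S(\zeta),\qquad S(\theta):=s^\top H(\theta)s.\tag{2}$$

Along this flow, $dS/d\tau=-2F^\top PF\le0$. Wherever $\operatorname{sgn}(\mathbf g)=\pm s$, we have $S=-R_a$. In both of our theorems $P\succeq H$ along the flow, so there $S=\max_{\|x\|_\infty\le1}x^\top Hx$ is the $\ell_\infty$ sharpness.

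We begin with codimension one.

**Assumption 1.** *On an open set $\mathcal D$ we have $\nabla L=t\,s\odot p$, where $t:\mathcal D\to\mathbb R$ and $p:\mathcal D\to(0,\infty)^d$ are smooth and $\partial_st=1$. Every line parallel to $s$ that meets $\mathcal D$ does so in an interval containing a point of $\Gamma=\{t=0\}$.*

We write $\pi(\theta)=\theta-t(\theta)s\in\Gamma$. By Taylor's theorem, Assumption 1 holds near any point of a hypersurface of nondegenerate minima whose normal has no zero coordinate. The main example is $L=\frac12f^2$ with $\operatorname{sgn}\nabla f=s$, for which $S=\|\nabla f\|_1^2$ on $\Gamma$.

**Intuition.** Put $h=\eta(1-\beta)/\sqrt{1-\alpha}$ and $\xi_k=t(\theta_k)/h$, and define

$$n_{k+1}=\sum_{j\le k}\beta^{k-j}\xi_j,\qquad w_{k+1}=\varrho_{k+1}^2=\sum_{j\le k}\alpha^{k-j}\xi_j^2,\qquad u_k=\frac{n_{k+1}}{\varrho_{k+1}}.\tag{3}$$

If $p$ were constant, Adam's normalization would cancel it, and every step would equal $-hu_ks$. The variation of $p$ across the valley moves $\pi(\theta_k)$ by about $h^2\chi_kF$, where

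$$\chi_k=\frac{A_{k+1}}{\varrho_{k+1}}-u_k\bar\xi_{k+1},\qquad A_{k+1}=\sum_{j\le k}\beta^{k-j}\xi_j^2,\qquad \bar\xi_{k+1}=\frac{\sum_{j\le k}\alpha^{k-j}\xi_j^3}{w_{k+1}}.\tag{4}$$

The two terms of $\chi_k$ come from Adam's numerator and denominator. During steady descent one finds, formally,
$$\chi_k\approx u_k^2\Big(\frac\beta{1-\beta}-\frac\alpha{1-\alpha}\Big).$$
This is the coefficient of Cattaneo et al. (2024), and it is negative for $\alpha>\beta$. Backward error analysis therefore sees the clock run backward. We prove that once the oscillation starts, the numerator dominates.

**Theorem 1 (Long-Time Continuous Approximation of Adam).** *Let $13/16<\beta<1$ and $\beta^2<\alpha<1$, and let Assumption 1 hold. Fix $\theta_0\in\mathcal D\setminus\Gamma$, and suppose that the solution of (2) with $\zeta(0)=\pi(\theta_0)$ exists on $[0,T]$. Consider any run of (1) with $\varepsilon\ge0$ and $\|\mathbf m_0\|,\|\mathbf v_0\|\le\eta^2$. Let $N\le\infty$ be the first $k$ with $\varepsilon>\eta^2\min_iv^i_{k+1}$.*

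*Then there are $k_0\le\min(N,C/\eta)$ and times $\tau_k$, with $\tau_{k_0}=0$, such that the following hold.*

1. *For $k\le k_0$, we have $\|\pi(\theta_k)-\pi(\theta_0)\|\le C\eta$.*
2. *For $k_0\le l\le k<N$, until $\tau_k$ first exceeds $T$,*
$$\|\theta_k-\zeta(\tau_k)\|\le C\eta,\tag{5}$$
$$c\sum_{j=l}^{k-1}L(\theta_j)-C\eta^2\ \le\ \tau_k-\tau_l\ \le\ C\sum_{j=l}^{k-1}L(\theta_j)+C\eta^2.\tag{6}$$
3. *In the same range, if $\varepsilon\ge\eta^M$ for a fixed $M$, then $\tau_k\ge c\eta^2(k-k_0)/\log(1/\eta)-C\eta^2$. If instead $\min_iv_j^i/\eta^2$ stays bounded below, this holds without the logarithm.*

The stopping time $N$ marks the end of the small-$\varepsilon$ regime, and $N=\infty$ when $\varepsilon=0$. If $\varepsilon$ is placed outside the square root, replace $v^i_{k+1}$ by its square root in the definition of $N$. The proof is unchanged.

The theorem includes the standard initialization $\mathbf m_0=\mathbf v_0=0$. It covers $(\beta,\alpha)=(0.9,0.999)$, $(0.9,0.95)$ and $(0.95,0.95)$, as well as some pairs with $\alpha<\beta$. The direction of the long-time bias therefore does not change at $\alpha=\beta$.

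## 3 IMPLICIT BIAS OF ADAM

### 3.1 The Selected Minimizer

Consider the scalar network $L=\frac12(x\,\theta^1\cdots\theta^d-y)^2$ with $x,y>0$. The case $d=2$ is the test problem of Anonymous (2027). On $\Gamma\subset(0,\infty)^d$, the function $R_a=-S$ is unbounded below for $d\ge2$. Its unique maximizer is the balanced point $\theta_*=(y/x)^{1/d}\mathbf 1$.

**Corollary 1.1 (Adam Selects the Flattest Minimizer).** *Let $\alpha,\beta$ be as in Theorem 1, let $\varepsilon=0$, and let $Q\subset(0,\infty)^d\setminus\Gamma$ be compact. Every run with $\theta_0\in Q$ and $\|\mathbf m_0\|,\|\mathbf v_0\|\le\eta^2$ satisfies*

$$\|\theta_k-\theta_*\|\le C\exp\Big(-c\sum_{j=k_0}^{k-1}L(\theta_j)\Big)+C\eta\qquad\text{for all }k\ge k_0 .$$

*For Lebesgue-almost every such $(\theta_0,\mathbf m_0,\mathbf v_0)$ the sum diverges, and hence $\limsup_k\|\theta_k-\theta_*\|\le C\eta$.*

By part 1 of Theorem 1, the whole descent phase changes the differences $\theta^i-\theta^j$ by only $O(\eta)$. The oscillating phase then reduces them to $O(\eta)$.

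### 3.2 Arbitrary Codimension

Now let $\Gamma$ have any codimension. The matrix $G=P^{-1}H$ is self-adjoint for the inner product defined by $P$. It vanishes on $T\Gamma$ and satisfies $Gs=s$. Let $Y_\zeta$ be the $P$-orthogonal complement of $T_\zeta\Gamma\oplus\mathbb Rs$. We call the eigenvalues of $G$ on $Y_\zeta$ *transverse*. They are positive.

**Theorem 2 (Continuous Approximation in Any Codimension).** *Fix $a\in(0,4)$ and a solution $\zeta$ of (2) on $[0,T]$. Suppose that along it every transverse eigenvalue satisfies*

$$\gamma<\frac1{1+a},\qquad\gamma\ne\frac a{8-a}.\tag{7}$$

*Then there is $\beta_0<1$ with the following property. Fix $\beta\in(\beta_0,1)$ and $\alpha=1-a(1-\beta)$. For small $\eta$ and $\varepsilon\le\eta^4$, there is an open set of initial states $(\theta_0,\mathbf m_0,\mathbf v_0)$ for which (5) holds until $\tau_k$ exceeds $T$, with*

$$\tau_k=\big(1+O(1-\beta)\big)\frac{2(1-\beta)}{8-a}\,\eta^2k+O(\eta^2).$$

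*This set contains a box with sides $c\eta$ in $\theta_0$ and $\mathbf m_0$, and $c\eta^2$ in $\mathbf v_0$.*

Condition (7) is open. It holds, for example, for least squares with any number of samples whose model gradients are linearly independent and close enough to a common vector without zero entries. The bound on $\gamma$ is $1/2$ when $\alpha=\beta$, and it tends to $1$ as $a\to0$. The proof also shows that an oscillation along $s$ loses linear stability at this bound, in the limit $\beta\to1$.

## 4 DISCUSSION

In the settings above, $R_a$ is the quantity that governs Adam's long-time motion, but Adam increases it. The sign suggested by modified equations belongs to the descent phase, which moves the iterates only $O(\eta)$ along $\Gamma$.

The results have four limitations.

- The statement for every trajectory is proved only in codimension one. Theorem 2 is local, and $\beta_0$ is not explicit.
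- The flow stops if a coordinate of $Hs$ vanishes.
- The exceptional set in Corollary 1.1 is null in the full state space. We do not prove that it is null within the slice $\mathbf m_0=\mathbf v_0=0$. Exceptional convergent trajectories do exist on quadratics (Fong & Yang, 2026).
- We do not treat the regime in which $\mathbf v$ is comparable to $\varepsilon$.

## REFERENCES

Anonymous. Continuous approximation for gradient-based optimization: Arbitrary-order discretization error and implicit bias. Submitted to ICLR, 2027.

S. Arora, Z. Li, and A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. ICML, 2022.

M. D. Cattaneo, J. M. Klusowski, and B. Shigida. On the implicit bias of Adam. ICML, 2024.

M. D. Cattaneo and B. Shigida. The effect of mini-batch noise on the implicit bias of Adam. arXiv:2602.01642, 2026.

J. M. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, and J. D. Lee. Understanding optimization in deep learning with central flows. ICLR, 2025.

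Y. Fong and H. Yang. Adam at the edge of stability: Adaptive feedback, provable oscillation, and gradient reversal. arXiv:2608.20638, 2026.

D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.

X. Li, H. Wen, and K. Lyu. Adam reduces a unique form of sharpness: Theoretical insights near the minimizer manifold. NeurIPS, 2025.

C. Ma, L. Wu, and W. E. A qualitative study of the dynamic behavior for adaptive gradient algorithms. MSML, 2022.

E. Regis and S. Chewi. A rod flow model for Adam at the edge of stability. arXiv:2605.06821, 2026a.

E. Regis and S. Chewi. Unifying central flow, rod flow, and the edge coupling. arXiv:2611.08358, 2026b.

J. A. Sanders, F. Verhulst, and J. Murdock. *Averaging Methods in Nonlinear Dynamical Systems*. Springer, 2007.

K. Zhang, H. Wen, X. Li, and K. Lyu. Fine-grained analysis of Adam's implicit bias near the minimizer manifold. arXiv:2612.00236, 2026.

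## APPENDIX

## A PROOF OF THEOREMS AND COROLLARIES

### A.1 Preliminaries

Work under Assumption 1. Let $\mathcal K\subset\mathcal D$ be a compact neighborhood of the segment $[\theta_0,\pi(\theta_0)]$ and the arc $\zeta([0,T])$. Lemmas 1–4 concern the steps $k<N$ taken before the iterates leave $\mathcal K$. Their constants depend only on $\alpha,\beta,L,\mathcal K$ and a lower bound for $|t(\theta_0)|$. Write $\zeta_k=\pi(\theta_k)$.

Fix $\kappa\in(\beta/\sqrt\alpha,1)$, and set

$$b_k=\sum_{j\le k}\kappa^{k-j}\frac{|\xi_j|}{\varrho_{j+1}},\qquad B_{jk}=\sum_{l=j}^{k-1}b_l,\qquad W_{jk}=\frac{\alpha^{k-j}\xi_j^2}{w_{k+1}}.$$

The weights $W_{jk}$ sum to one over $j\le k$. Since $|\xi_j|\le\varrho_{j+1}$ and $\varrho_{k+1}\ge\alpha^{(k-j)/2}\varrho_{j+1}$,

$$b_k\le C,\qquad \sum_{j\le k}\beta^{k-j}|\xi_j|(1+k-j)^2\le C\varrho_{k+1}b_k.\tag{8}$$

Write $\theta^i_{k+1}-\theta^i_k=-hs^iU_k^i$ and $\lambda^i_{jk}=p^i(\theta_j)/p^i(\theta_k)$. Unrolling (1) gives

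$$U^i_k=\frac{\sum_j\beta^{k-j}\xi_j\lambda^i_{jk}}{\varrho_{k+1}\big(\sum_jW_{jk}(\lambda^i_{jk})^2\big)^{1/2}}+O(h^2b_k).\tag{9}$$

The remainder has two sources. The constant $\varepsilon$ changes the denominator by a relative $O(\eta^2)$. The initial moments change the terms $j=0$ by a relative $O(\eta^2)$.

The ratios $\lambda^i_{jk}$ are bounded above and below, so $|U_k^i|\le Cb_k$. Consequently

$$\|\theta_j-\theta_k\|\le ChB_{jk},\qquad|\xi_j-\xi_k|\le CB_{jk}\le C(k-j).\tag{10}$$

### A.2 Proof of Theorem 1

The proof has four steps:

1. show that all coordinates take nearly the same step;
2. expand the remaining motion;
3. bound the height of every spike;
4. deduce that the clock advances.

Errors are measured by $b_k$, so that they do not accumulate during long quiet periods.

**Lemma 1 (Synchronization).** *There is $w_\circ>0$ with the following property. Call step $j$ active if $w_{j+1}\ge w_\circ$, and let $\operatorname{act}(I)$ count the active steps in an interval $I$. Then*

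$$\sum_{j\in I}b_j\le C(1+\operatorname{act}(I)),\qquad\sum_jW_{jk}B_{jk}^2\le C,\tag{11}$$

$$\xi_{k+1}=\xi_k-u_k+O(hb_k),\qquad\|\zeta_{k+1}-\zeta_k\|\le Ch^2b_k.\tag{12}$$

*Moreover, $w_{j+1}\le\sqrt\alpha\,w_j$ whenever $j\ge1$ and step $j+1$ is inactive.*

*Proof.* We use induction on $k$. Assume that $|\xi_{j+1}-\xi_j+u_j|\le\sqrt h\,b_j$ for all $j<k$.

For $1\le j<k$, the relations $\xi_j=n_{j+1}-\beta n_j$ and $\beta\varrho_j\le\varrho_{j+1}$ give

$$\frac{|\xi_j|}{\varrho_{j+1}}\le|u_j|+|u_{j-1}|\le C\varrho_{j+2}+C\sqrt h\,b_j.\tag{13}$$

If step $j+1$ is inactive, then $\xi_j^2/w_{j+1}\le C(w_\circ+h)$. This is at most $1-\sqrt\alpha$ when $w_\circ$ and $h$ are small. Then $\alpha w_j=w_{j+1}-\xi_j^2\ge\sqrt\alpha\,w_{j+1}$, which is the last claim. It follows that $\sum\varrho_{j+1}\le C$ over any run of consecutive inactive steps.

By (13) and $|\xi_j|\le\varrho_{j+1}$,
$$b_j\le\kappa b_{j-1}+C\min(1,\varrho_{j+2})+C\sqrt h\,b_j .$$
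An interval $I$ contains at most $1+\operatorname{act}(I)$ inactive runs. Summing over $I\subset[0,k]$ therefore gives the first bound in (11).

Step $0$ is active, so there is a last active step $l\le k$. For $j>l$ we have $B_{jk}\le C$. For $j\le l$ we have $B_{jk}\le C(1+l-j)$. Also $w_{k+1}\ge\alpha^{k-l}\max(w_\circ,\xi_l^2)$, so (10) gives
$$W_{jk}\le C\alpha^{l-j}(1+l-j)^2\qquad(j\le l).$$
This proves the second bound in (11).

Now $|\lambda^i_{jk}-1|\le ChB_{jk}$. Inserting this into (9), and using (8) and (11), yields $U^i_k=u_k+O(hb_k)$. Thus
$$\theta_{k+1}=\theta_k-hu_ks+O(h^2b_k).$$
Translation by $-hu_ks$ preserves $\pi$ and lowers $t$ by exactly $hu_k$. This proves (12). Since $Ch\le\sqrt h$, it also closes the induction. □

**Lemma 2 (Motion along $\Gamma$).** *We have $|\bar\xi_{k+1}-\xi_k|\le C$, $|\chi_k|\le Cb_k$, and*

$$\zeta_{k+1}-\zeta_k=h^2\chi_kF(\zeta_k)+O\big(h^3b_k(1+|\xi_k|)\big).\tag{14}$$

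*Proof.* Let $\ell^i=\partial_s\log p^i(\theta_k)$. By (12), $\theta_j-\theta_k=h(\xi_j-\xi_k)s+O(h^2B_{jk})$. Hence
$$\lambda^i_{jk}=1+h\ell^i(\xi_j-\xi_k)+O\big(h^2(1+B_{jk})^2\big).$$
By (8) and (11),

$$\frac1{\varrho_{k+1}}\sum_j\beta^{k-j}\xi_j\lambda_{jk}^i=u_k+h\ell^i\Big(\frac{A_{k+1}}{\varrho_{k+1}}-u_k\xi_k\Big)+O(h^2b_k),$$

$$\sum_jW_{jk}(\lambda_{jk}^i)^2=1+2h\ell^i(\bar\xi_{k+1}-\xi_k)+O(h^2).$$

The same estimates, with (10), show that the two bracketed expressions are $O(b_k)$ and $O(1)$. This gives the first two claims, and
$$U^i_k=u_k+h\ell^i\chi_k+O(h^2b_k).$$

Apply $\partial_s$ twice to $\nabla L=t\,s\odot p$. On $\Gamma$ this gives $\nabla S=2s\odot\partial_sp$, that is, $s\odot\partial_s\log p=\frac12P^{-1}\nabla S$. On $\Gamma$, the derivative $D\pi$ is the projection onto $T\Gamma$ along $s$. It equals $\Pi$, because $Ps=Hs$ is orthogonal to $T\Gamma$.

Now expand $\pi$ at $\theta_k-hu_ks$, which lies within $Ch(1+|\xi_k|)$ of $\zeta_k$. This gives (14). □

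**Lemma 3 (Height of Spikes).** *There is $k_0\le C/\eta$ such that $\xi_k^2\le\frac43+O(h)$ and $w_k\le C$ for $k\ge k_0$. Before step $k_0$, the iterates stay within $Ch$ of the segment $[\theta_0,\pi(\theta_0)]$.*

*Proof.* By (12), the state $(\xi_k,n_k,w_k)$ follows the recursion

$$n'=\beta n+\xi,\qquad w'=\alpha w+\xi^2,\qquad\xi'=\xi-n'/\varrho',\tag{15}$$

with an error $O(h)$ in the last equation. Call $k\ge1$ *low* if $\varrho_k<2/3$, and *high* otherwise. Put

$$\sigma=\xi+(1+\beta)n,\qquad J(\varrho)=\frac1{2(1+\beta)\varrho-1},\qquad\mathcal E=\xi^2+J(\varrho)\sigma^2 .$$

*Descent.* Suppose $\xi_0>0$; the other case is symmetric. While $\xi_0,\dots,\xi_k\ge1$, we have $n_{k+1}\ge\xi_k$, and $\varrho_{k+1}\le C\xi_k$ by (10). Hence $\xi$ decreases by at least $c$ per step. The first $k_1$ with $\xi_{k_1}<1$ thus satisfies $k_1\le C/h$. Step $k_1$ is high, and its state is bounded by (10).

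*High stretches.* The exact recursion (15) satisfies

$$\sigma'-\beta\sigma=\xi'+\xi,\qquad J(\varrho')(\sigma'+\beta\sigma)=\xi-\xi'.\tag{16}$$

Multiplying these identities gives

$$\mathcal E'=\xi^2+\beta^2J(\varrho')\sigma^2.\tag{17}$$

Suppose $\varrho\ge2/3$, and let $D=2(1+\beta)\varrho$. Since $\varrho'\ge\beta\varrho$,
$$\frac{J(\varrho)}{J(\varrho')}\ge\frac{\beta D-1}{D-1}.$$
The right side increases with $D$, and it exceeds $\beta^2$ when $D>(1+\beta)/\beta$. This holds with a uniform margin because $\beta>3/4$. Therefore
$$\mathcal E'\le\mathcal E-cJ(\varrho)\sigma^2.$$

No exact orbit stays high forever. Otherwise $\xi$ and $\varrho$ would be bounded and $\sigma\to0$. Then (16) would force $\xi\to0$, and hence $\varrho\to0$.

By compactness, exact orbits from a bounded set of high states reach $\varrho<2/3-c$ within a bounded number of steps. During those steps $\varrho$ is bounded below, so (15) is Lipschitz and the perturbed orbit stays within $O(h)$ of the exact one. Thus a high stretch that starts in a bounded set has bounded length, and $\mathcal E$ rises along it by at most $O(h)$.

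Let $k_0\le k_1+C$ be the first low step. The claim about earlier steps now follows from (12).

*Low steps.* Let $k$ be low and put $q=\beta\varrho_{k-1}$, so that $0\le q\le\varrho_k\le2/3$. Let $(x_1,x_2)=(\xi_{k-1},\xi_{k-2})/\varrho_k$. Since $\alpha>1/2$, we have $x_1^2+x_2^2/2\le1$. From $n_{k-1}=\varrho_{k-1}(\xi_{k-2}-\xi_{k-1}+O(h))$ we obtain, up to errors $O(h)$,

$$u_{k-1}=(1-q)x_1+qx_2,\qquad\xi_k=-(1-q-\varrho_k)x_1-qx_2,$$
$$\sigma_k=\varrho_kx_1-\big(1-(1+\beta)\varrho_k\big)u_{k-1}.$$

Consider the three convex functions
$$(1-q)^2+2q^2,\qquad(1-q-\varrho_k)^2+2q^2,\qquad\varrho_k+|1-(1+\beta)\varrho_k|.$$
Each is at most $1$ at the vertices of the triangle $0\le q\le\varrho_k\le2/3$, and hence on all of it. Cauchy–Schwarz and the triangle inequality now give $|u_{k-1}|,|\xi_k|,|\sigma_k|\le1+O(h)$.

*From low to high.* Suppose $k$ is low and $k+1$ is high. The new state is bounded, and $\varrho_{k+1}\ge\max(2/3,|\xi_k|)$. By (17),

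$$\mathcal E_{k+1}\le\max_{2/3\le x\le1}\big(x^2+\beta^2J(x)\big)+O(h)\le\tfrac43+O(h).$$

For the last inequality, note that the function is convex, with endpoint values at most $\frac49+\frac35$ and $1+\frac13$. The bound persists through the high stretch, where $\xi^2\le\mathcal E$. Finally, $w_{k_0}<1$ and the bound on $\xi$ give $w_k\le C$. □

**Lemma 4 (The Clock Advances).** *For every interval $I=[l,k)$ with $l\ge k_0$,*

$$\sum_Ib_j\le C\Big(1+\sum_I\xi_j^2\Big),\qquad\sum_I\chi_j\ge c\sum_I\xi_j^2-C.$$

*Proof.* The first bound follows from (11) and

$$w_\circ\operatorname{act}(I)\le\sum_Iw_{j+1}\le\frac{w_l+\sum_I\xi_j^2}{1-\alpha}.\tag{18}$$

Since $\beta>13/16$, we can fix $X>0$ with $X^2>4/3$ and $4X^2(1-\beta)<1$. By Lemma 3, $|\xi_j|\le X$ on $I$. Put $M_j=\max(w_{j+1},X^2)\le C$.

*Denominator term.* Let $W_j=\xi_j^2/w_{j+1}\in[0,1]$. Then $\bar\xi_{j+1}=\bar\xi_j+W_j(\xi_j-\bar\xi_j)$, and so

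$$\xi_j(\bar\xi_{j+1}-\bar\xi_j)+\tfrac12(\bar\xi_{j+1}^2-\bar\xi_j^2)=W_j\Big[\xi_j^2-\bar\xi_j^2+\tfrac{W_j}2(\xi_j-\bar\xi_j)^2\Big]\le2W_j\xi_j^2 .$$

Moreover $W_j\le X^2/M_j\le X/\sqrt{M_j}$, and $\bar\xi_j$ is bounded by Lemma 2. Substitute $u_j=\xi_j-\xi_{j+1}+O(hb_j)$ and sum by parts. This gives

$$\sum_Iu_j\bar\xi_{j+1}\le2X\sum_I\frac{\xi_j^2}{\sqrt{M_j}}+C+Ch\sum_Ib_j.\tag{19}$$

*Numerator term.* For $j+r<k$ we have $w_{j+1+r}\le M_j+rX^2\le(1+r)M_j$. Exchanging the order of summation,

$$\sum_I\frac{A_{j+1}}{\varrho_{j+1}}\ge\sum_{j\in I}\frac{\xi_j^2}{\sqrt{M_j}}\sum_{r=0}^{k-1-j}\frac{\beta^r}{\sqrt{1+r}}.$$

Extending all the inner sums to infinity changes the total by $O(1)$. Under the probability weights $(1-\beta)\beta^r$, the mean of $1+r$ is $1/(1-\beta)$. Jensen's inequality therefore yields

$$\sum_I\frac{A_{j+1}}{\varrho_{j+1}}\ge\frac1{\sqrt{1-\beta}}\sum_I\frac{\xi_j^2}{\sqrt{M_j}}-C.\tag{20}$$

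Subtract (19) from (20), and use $(1-\beta)^{-1/2}>2X$. For small $h$, the first bound of the lemma absorbs the term $Ch\sum_I b_j$. □

**Conclusion of the proof.** If $N$ occurs before $k_0$, replace $k_0$ by $N$. Part 1 follows from (12) and $k_0\le C/h$.

Define $\tau_k=h^2\sum_{j=k_0}^{k-1}\chi_j$. Near $\Gamma$, the loss $L(\theta_j)$ is comparable to $h^2\xi_j^2$. Hence Lemmas 2 and 4 give (6). In particular $\tau_k\ge-Ch^2$, so $\zeta(\tau_k)$ is defined.

While $\tau_k\le T$, Lemma 4 also gives $h^2\sum_{j=k_0}^{k-1}b_j\le C$. By (14) and Lemma 3, the error $e_k=\|\zeta_k-\zeta(\tau_k)\|$ satisfies

$$e_{k+1}\le(1+Ch^2b_k)e_k+Ch^3b_k.\tag{21}$$

Grönwall's inequality gives $e_k\le C(e_{k_0}+h)\le Ch$. Since $\|\theta_k-\zeta_k\|\le Ch$, this proves (5). These estimates and Lemma 3 keep the iterates a fixed distance from the boundary of $\mathcal K$, so they do not leave $\mathcal K$.

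For part 3, note that $v^i_{j+1}\le Ch^2w_{j+1}$. If $\varepsilon\ge\eta^M$, then $w_{j+1}\ge c\eta^{M-4}$ for $j<N$. By the geometric decay in Lemma 1, inactive runs then have length at most $C\log(1/\eta)$. The claim follows from (18) and Lemma 4. If $\min_i v^i_j\ge c\eta^2$, then $w_j\ge c$, and the second inequality of (18) applies directly. □

### A.3 Proof of Corollary 1.1

Assumption 1 holds with $\mathcal D=(0,\infty)^d$ and $s=\mathbf 1$. Let $\Sigma=\sum_j1/\theta^j$. On $\Gamma$ we have $S=y^2\Sigma^2$ and $p^i=y^2\Sigma/\theta^i$. The field $F$ depends on $S$ only through its restriction to $\Gamma$. Hence $F^i-1/\zeta^i$ is independent of $i$, and

$$\frac d{d\tau}(\zeta^i-\zeta^j)=-\frac{\zeta^i-\zeta^j}{\zeta^i\zeta^j}.$$

Let $\Delta=\max_{i,j}|\theta^i-\theta^j|$. The set $\Gamma\cap\{\Delta\le\max_Q\Delta+1\}$ is compact. On it the flow decreases $\Delta$, and halves it within a fixed time $T$.

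Let $\mathcal K$ be a compact neighborhood of this set and of all the initial segments. Lemma 4 holds on every interval, so we may restart (21) each time the clock has advanced by $T$. Each round replaces $\Delta$ by at most $\Delta/2+Ch$, and within a round $\Delta$ rises by at most $Ch$. Thus the iterates never leave $\mathcal K$, and
$$\Delta(\theta_k)\le Ce^{-c\tau_k}+Ch.$$
Since $\|\theta_k-\theta_*\|\le C(\Delta(\theta_k)+h)$, the stated bound follows from (6).

If $\sum L(\theta_j)<\infty$, then $\sum b_j<\infty$ by Lemma 4. By (10), $\theta_k$ then converges to a point of $\Gamma$. It remains to show that this happens only on a null set. Fix $\eta$, take such a run, and write $t_k=t(\theta_k)$.

*Convergent runs decay quickly.* We have $\mathbf m_k,\mathbf v_k\to0$. Each ratio $v^i_k/v^1_k$ has a positive limit. This is immediate if $\sum_j\alpha^{-j}t_j^2$ converges. If the sum diverges, it follows from the convergence of $p(\theta_j)$.

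On $\Gamma$, the symmetry of $H=(s\odot p)\nabla t^\top$ shows that $\operatorname{sgn}\nabla t=s$. The mean value theorem therefore gives
$$\sqrt{v^1_{k+1}}\,(t_k-t_{k+1})=\eta\,\mathbf q_k\cdot\mathbf m_{k+1},\qquad\mathbf q_k\to\mathbf q,\quad\operatorname{sgn}\mathbf q=s.$$
Hence $\mathbf q\cdot\mathbf m_{k+1}=o(|t_k|+|t_{k+1}|+\|\mathbf m_{k+1}\|)$.

Let $\hat t_k=\sup_{j\ge k}|t_j|$ and $\hat m_k=\sup_{j\ge k}\|\mathbf m_j\|$. Pairing the momentum recursion with $\mathbf q$ gives $\hat t_k=o(\hat t_{k-1}+\hat m_k)$. Also $\hat m_{k+1}\le\beta\hat m_k+C\hat t_k$. Therefore
$$\hat m_{k+1}+\hat t_k\le(\beta+o(1))(\hat m_k+\hat t_{k-1}).$$

*Volume count.* Choose $r>\beta$ with $r^2<\alpha$ and $r^{d+1}<\beta^d$. For some integer $M$ and all $k\ge M$, the state lies in
$$\{\theta\in\mathcal K,\ |t(\theta)|\le r^k,\ \|\mathbf m\|\le r^k,\ \|\mathbf v\|\le M\alpha^k\}.$$
This set has volume at most $CM^dr^{(d+1)k}\alpha^{dk}$.

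On $\{\mathbf v>0\}$, the map (1) is a triangular update of $(\mathbf m,\mathbf v)$ followed by a shear in $\theta$. It is injective, with Jacobian $(\alpha\beta)^d$. The initial states belonging to a given $M$ thus have measure at most $CM^d(r^{d+1}/\beta^d)^k$ for every $k\ge M$. They form a null set, and so does their union over $M$. □

### A.4 Proof of Theorem 2

Put $\delta=1-\beta$. We first find a trapping region for the scalar recursion (15). We then show that it is stable in the transverse directions. Both steps use standard averaging transformations (Sanders et al., 2007). In Lemmas 5 and 6, $\delta$ is small and the constants do not depend on it.

Let $\varrho_*=2/(8-a)$ and $w_*=\varrho_*^2$. Define $\omega_*\in(\pi/2,\pi)$ by $2-2\cos\omega_*=1/\varrho_*$. Introduce polar coordinates by
$$\xi+\mathrm i\sqrt{J(\varrho)}\,\sigma=\sqrt{\delta E}\,e^{\mathrm i\varphi}.$$

**Lemma 5 (A Stable Oscillation).** *There is a set $\mathcal T$ with nonempty interior that is forward invariant under (15), even with errors of size at most $\delta^3$ in $\xi'$. On it,*
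$$w=w_*+O(\delta),\qquad E=2aw_*+O(\delta),\qquad\varphi'-\varphi=\omega_*+O(\delta).$$

*Proof.* Write $J'=J(\varrho')$. The identities (16) say that

$$\xi'+\mathrm i\sqrt{J'}\sigma'=\frac{1+\mathrm i\sqrt{J'}}{1-\mathrm i\sqrt{J'}}\big(\xi+\mathrm i\beta\sqrt{J'}\sigma\big).$$

Hence $\varphi'-\varphi=\omega(w)+O(\delta)$, where $2-2\cos\omega(w)=w^{-1/2}$. Put $\Theta(w)=1-1/(4\sqrt w)$. Near $(E,w)=(2aw_*,w_*)$, equations (15) and (17) give

$$w'-w=\delta(E\cos^2\varphi-aw),$$
$$E'-E=-\delta E\sin^2\varphi\Big(2+\frac{E\cos^2\varphi-aw}{2w\Theta(w)}\Big)+O(\delta^2).$$

The remainders absorb the permitted errors.

The nonconstant harmonics here are $e^{\mathrm ij\varphi}$ with $j=\pm2,\pm4$, and $e^{\mathrm ij\omega_*}\ne1$ for these $j$. We remove them by subtracting from $(E,w)$ each such term divided by $e^{\mathrm ij\omega(w)}-1$. The corrected variables advance by $\delta$ times the averaged field, up to $O(\delta^2)$. With $R=E/(2aw)$, that field is

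$$\dot w/w=a(R-1),\qquad\dot R/R=-1+\frac{a(2-R)}{8\Theta(w)}-a(R-1).$$

It vanishes at $R=1$, $\Theta=a/8$, that is, at $w=w_*$. The linearization there has trace $-1-a$ and positive determinant.

In an adapted norm, the distance $D$ from the corrected variables to this equilibrium satisfies $D'\le(1-c\delta)D+C\delta^2$. Take $\mathcal T=\{D\le C_1\delta\}$ with $C_1$ large. □

**Lemma 6 (Transverse Stability).** *Along any orbit as in Lemma 5, consider the linear recursion*

$$\nu'=\beta\nu+\gamma y,\qquad\mu'=\alpha\mu+2\gamma\xi y,\qquad y'=y-\frac{\nu'}{\varrho'}+\frac{u\mu'}{2w'},\tag{22}$$

*where $u=n'/\varrho'$. Its $k$-step propagators have norm at most $C(1-c\delta)^k$, uniformly on compact sets of $\gamma>0$ satisfying (7).*

*Proof.* Split the variables into the blocks $(y,\nu)$ and $\mu$. The matrix of (22) is
$$\mathsf M_0+\sqrt\delta\,\mathsf M_1(\varphi)+\delta\mathsf M_2(\varphi)+O(\delta^{3/2}),$$
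with the following structure.

- $\mathsf M_0$ is block diagonal, with eigenvalues $e^{\pm\mathrm i\omega_\gamma}$ and $1$. Here $2-2\cos\omega_\gamma=\gamma/\varrho_*$, so $0<\omega_\gamma<\omega_*$.
- $\mathsf M_1$ is block off-diagonal, with harmonics $\pm1$.
- $\mathsf M_2$ is block diagonal, with harmonics $0,\pm2$. Its coefficients are bounded and change by $O(\delta)$ per step, because the corrected $w$ changes by $O(\delta^2)$ per step on $\mathcal T$.

Conjugate by $\mathsf Q=I+\sqrt\delta\,\mathsf Q_1(\varphi)+\delta\mathsf Q_2(\varphi)$, where

$$\mathsf Q_1(\varphi+\omega_*)\mathsf M_0-\mathsf M_0\mathsf Q_1(\varphi)=\mathsf M_1,$$
$$\mathsf Q_2(\varphi+\omega_*)\mathsf M_0-\mathsf M_0\mathsf Q_2(\varphi)=\mathsf M_1\mathsf Q_1+\mathsf M_2-\mathsf D .$$

We solve these equations entry by entry and harmonic by harmonic, in the eigenbasis of $\mathsf M_0$. The first is solvable because $\omega_*\pm\omega_\gamma\notin2\pi\mathbb Z$. In the second, let $\mathsf D$ be the mean of the diagonal of $\mathsf M_1\mathsf Q_1+\mathsf M_2$. The remaining divisors are nonzero unless $\omega_*+\omega_\gamma=\pi$. That equality means $\gamma=a/(8-a)$, which (7) excludes.

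The conjugated matrix is therefore $\operatorname{diag}(\Lambda,\bar\Lambda,\Lambda_0)+O(\delta^{3/2})$. To find $\Lambda_0$, note that the $\mu$-column of $\sqrt\delta\,\mathsf Q_1$ is the oscillating response of $(y,\nu)$ to $\mu=1$. Substitution in (22) shows that, to leading order, this response is
$$(y,\nu)=-\frac{(\xi,\gamma n)}{2w_*(1-\gamma)}.$$
The mean of $\xi^2$ is $a\delta w_*$ to leading order. The equation for $\mu$ thus gives
$$\Lambda_0=1-a\delta-\frac{a\delta\gamma}{1-\gamma}=1-\frac{a\delta}{1-\gamma}.$$

The determinant of (22) is $\alpha\beta$. Conjugation multiplies it by $\det\mathsf Q(\varphi)/\det\mathsf Q(\varphi+\omega_*)+O(\delta^{3/2})$, and the logarithm of this ratio has mean zero in $\varphi$. Hence $|\Lambda|^2\Lambda_0=\alpha\beta+O(\delta^{3/2})$, and

$$|\Lambda|^2=1-\delta\Big(1-\frac{a\gamma}{1-\gamma}\Big)+O(\delta^{3/2}).$$

The bracket is positive exactly when $\gamma<1/(1+a)$. □

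**Conclusion of the proof.** Fix a small $\delta$. From here on, constants may depend on it.

*Coordinates.* Near the arc $\zeta([0,T])$, write uniquely
$$\theta_k=\zeta_k+h(\xi_ks+\mathbf y_k),\qquad\zeta_k\in\Gamma,\quad\mathbf y_k\in Y_{\zeta_k}.$$
Translation along $s$ changes only $\xi_k$. Generate $n_k$ and $w_k$ from $\xi_k$ by the first two equations of (15). With $P=P(\zeta_k)$, define $\boldsymbol\nu_k$ and $\boldsymbol\mu_k$ by

$$\mathbf m_k=(1-\beta)hP(n_ks+\boldsymbol\nu_k),\qquad\mathbf v_k=(1-\alpha)h^2P^2(w_k\mathbf 1+s\odot\boldsymbol\mu_k).$$

Put $Z_k=(\mathbf y_k,\boldsymbol\nu_k,\boldsymbol\mu_k)$. We take the initial states that can be written with $(\xi_0,n_0,w_0)\in\operatorname{int}\mathcal T$, $\|\zeta_0-\zeta(0)\|<h$ and $\|Z_0\|<z_0$. Here $z_0$ is small and independent of $\eta$. This set is open and contains a box of the stated size.

*One step.* Taylor expansion gives $P^{-1}\mathbf g_k/h=\xi_ks+\mathbf d_k$, where
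$$\mathbf d_k=G\mathbf y_k+\tfrac h2\xi_k^2P^{-1}\nabla S+O(\epsilon_k),\qquad\epsilon_k:=h^2+\|Z_k\|^2 .$$
Suppose that the scalar state lies in $\mathcal T$ and that $Z_k$ is small. Then (1) and $\varepsilon\le\eta^4$ yield

$$\boldsymbol\nu_{k+1}=\beta\boldsymbol\nu_k+\mathbf d_k+O(\epsilon_k),\qquad\boldsymbol\mu_{k+1}=\alpha\boldsymbol\mu_k+2\xi_k\mathbf d_k+O(\epsilon_k),$$

$$\frac{\theta_{k+1}-\theta_k}h=-u_ks-\frac{\boldsymbol\nu_{k+1}}{\varrho_{k+1}}+\frac{u_k\boldsymbol\mu_{k+1}}{2w_{k+1}}+O(\epsilon_k).\tag{23}$$

The change of $P(\zeta_k)$ is included in the errors, since $\|\zeta_{k+1}-\zeta_k\|\le Ch(\|Z_k\|+h)\le C\epsilon_k$.

*Stability.* Up to errors $O(h+\|Z_k\|^2)$, the vector $Z_k$ evolves linearly. On each transverse eigenspace it follows (22). The components of $\boldsymbol\nu$ and $\boldsymbol\mu$ in $T\Gamma\oplus\mathbb Rs$ are multiplied by $\beta$ and $\alpha$.

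By Lemma 6, this linear system contracts by a factor $1/4$ over some fixed number $k_*$ of steps. Freezing $\zeta_k$ during those steps costs $O(h)$. The error in the scalar recursion is $O(\|Z_k\|+h)$, which is below $\delta^3$ when $z_0$ and $h$ are small. By induction over blocks of $k_*$ steps, the scalar state stays in $\mathcal T$ and
$$\|Z_{k+k_*}\|\le\tfrac12\|Z_k\|+Ch,$$
as long as $\zeta_k$ stays near the arc. Thus $\epsilon_k\le C(h^2+e^{-ck})$.

*Drift.* Since $\Pi G=0$, we have $\Pi\mathbf d_k=-h\xi_k^2F(\zeta_k)+O(\epsilon_k)$. Solve the recursions for $\Pi\boldsymbol\nu$ and $\Pi\boldsymbol\mu$, with $A_k$ and $\bar\xi_k$ as in (4). Up to errors $O(h^2+e^{-ck})$,
$$\Pi\boldsymbol\nu_k=-hA_kF(\zeta_k),\qquad\Pi\boldsymbol\mu_k=-2hw_k\bar\xi_kF(\zeta_k).$$
Substituting into (23) gives

$$\zeta_{k+1}-\zeta_k=h^2\chi_kF(\zeta_k)+O(h^3+he^{-ck}).\tag{24}$$

*Clock.* In this step, the constants in $O(\delta)$ are independent of $\delta$. On $\mathcal T$ we have $\varrho_k=\varrho_*+O(\delta)$ and $u_k\bar\xi_{k+1}=O(\delta)$. The recursions for $A$ and $w$ give $\sum_{j<k}A_{j+1}=a\sum_{j<k}w_{j+1}+O(1)$. Hence

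$$\tau_k:=h^2\sum_{j<k}\chi_j=(1+O(\delta))\,h^2a\varrho_*k+O(h^2).$$

Since $h^2a=\eta^2\delta$, this is the stated formula. In particular, $\tau_k\le T$ for only $O(h^{-2})$ steps. Grönwall's inequality applied to (24) now gives $\|\zeta_k-\zeta(\tau_k)\|\le Ch$. This keeps $\zeta_k$ near the arc and proves (5). □
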